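# Online Bayesian Persuasion in Public: How Many Signals Does Learning Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Bayesian persuasion, a sender repeatedly commits to a signaling scheme and faces a receiver of adversarially chosen type. With $d$ states of nature, $d$ signals suffice both to be optimal in hindsight and to learn, provided that the type cannot depend on the scheme drawn at the current iteration. However, commitments are public. We ask how many signals learning takes when the type is chosen *after* the scheme is announced.

We answer exactly, for the worst case over instances with $n\ge2$ types, $d\ge 2$ states, and any fixed number $m\ge d+6n$ of actions. When the sender observes the receiver's action but not the type, the minimax regret is $\Theta(T)$ with at most $n+d-2$ signals, $\Theta(T^{2/3})$ with $n+d-1$ to $2n+d-3$ signals, and $\Theta(\sqrt T)$ with at least $2n+d-2$ signals. When types are observed, the middle regime also has rate $\Theta(\sqrt T)$. The upper bounds hold for every $m$. Their dependence on the instance size is polynomial, except that the $T^{2/3}$ bound is exponential in $n$. With $n+d$ signals, we also obtain a $T^{4/5}$ bound with polynomial dependence.

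## 1 Introduction

Bayesian persuasion [13] studies a sender who influences a receiver by publicly committing to a rule for disclosing information. Castiglioni, Celli, Marchesi and Gatti [7] introduced an online version, in which the sender meets a sequence of receivers whose types are fixed in advance by an adversary. They show that some best-in-hindsight scheme has at most as many signals as there are states. Their algorithms learn by drawing a scheme from a finite set at each iteration.

The outcome of this lottery must be announced, since otherwise the receiver could not interpret the signal. It is therefore natural to let the announcement affect who shows up. For example, the users that a platform attracts may depend on its posted rating policy. Then the lottery no longer protects the sender. She can recover its effect by merging the candidate schemes into a single one, but the merged scheme needs the signals of all of them. This leads to our question: *how many signals does the sender need in order to learn, when the type may react to the announced scheme?*

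### 1.1 Original contributions

We determine the order in $T$ of the minimax regret for every budget of $s$ signals per iteration. The table refers to the worst case over instances with fixed $n,d\ge2$ and $m\ge d+6n$.

| Signals | Full information | Partial information |
|---|---|---|
| $s\le n+d-2$ | $\Theta(T)$ | $\Theta(T)$ |
| $n+d-1\le s\le 2n+d-3$ | $\Theta(\sqrt T)$ | $\Theta(T^{2/3})$ |
| $s\ge 2n+d-2$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

All three regimes occur already with two states and two types, where two, three, and four signals give regret of order $T$, $T^{2/3}$, and $\sqrt T$ under partial information.

The first threshold comes from Carathéodory's theorem: $n+d-1$ signals can match the payoff of any scheme against all types at once. Our main results concern partial information. We show that these same signals also suffice to explore, although none of them can be set aside for that purpose. We also show that exploring at the optimal rate takes exactly $n-1$ more. The obstruction is the one behind Steinitz's theorem [17]: the center of a cross-polytope is interior to the convex hull of a set of vertices only if the set contains all of them.

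### 1.2 Related works

**Online persuasion.** For partial information, Castiglioni et al. [7] prove regret of order $T^{4/5}$. Bernasconi et al. [5] improve this to $O(n^{3/2}\sqrt{T\log T})$ through a reduction to linear bandits. Both assume an oblivious adversary, and neither imposes a budget of signals. Their guarantees do not cover an adversary who sees the scheme that was drawn.

**Number of signals.** Offline persuasion with few signals is studied in [3, 10, 11]. Le Treust and Tomala [14] and Doval and Skreta [9] show that each side constraint costs at most one additional posterior. Our Lemma 2 is a case of their result. In a one-shot problem of minimax regret, Parakhonyak and Sobolev [16] find an optimal scheme with a continuum of messages that can be represented as a lottery over two-message schemes. Hanneke, Livni and Moran [12] study online classification with sparse mixtures, under full information. We are not aware of earlier work on the support size needed to learn from partial feedback.

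**Techniques.** We use barycentric spanners [2], as does [7]. Algorithm 1 combines the optimistic estimates of Exp3.P [1] with a truncation in the style of Catoni [8]. The rates $\sqrt T$, $T^{2/3}$, $T$ are familiar from partial monitoring [4], and our $T^{2/3}$ lower bound ends with the usual two-hypothesis argument for costly exploration [6]. Here the feedback structure is fixed, and the cost of exploring is created by the budget of signals.

## 2 Preliminaries

There are $d\ge2$ states $\theta\in\Theta$ with a full-support prior $\mu$, $m$ actions, and $n\ge2$ receiver's types $k\in[n]$. All utilities are known, and the sender's utility $u^{\mathsf s}_\theta(a)$ lies in $[0,1]$. At a posterior $\xi\in\Delta_\Theta$, type $k$ plays a best response $b^k_\xi$. Ties are broken in favor of the sender, and then by a fixed order. Define $g(\xi)\in[0,1]^n$ and $f(\xi)\in[-1,1]^{n-1}$ by
$$g_k(\xi):=\sum_\theta \xi_\theta\, u^{\mathsf s}_\theta(b^k_\xi),\qquad f_k(\xi):=g_k(\xi)-g_n(\xi).$$

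A *signaling scheme* is a finitely supported distribution $w$ over posteriors with $\sum_\xi w_\xi\xi=\mu$. Its number of signals is $|\mathrm{supp}(w)|$. We write $W$ for the set of all schemes. We extend $g$ and $f$ linearly to weights on posteriors, so that $g(w)=\sum_\xi w_\xi g(\xi)$.

Following [7], let $\hat\Xi$ be the set of vertices of the joint best-response regions. It contains the vertices of $\Delta_\Theta$. Let $\hat W$ be the polytope of schemes supported on $\hat\Xi$, and let $W^\star$ be its set of vertices. We use the following result.

**Fact** ([7, Lemma 1]). *For every sequence of types, $\max_{w\in W}\sum_t g_{k^t}(w)$ is attained in $W^\star$.*

Each point of $\hat\Xi$ is determined by $d-1$ out of at most $nm^2+d$ hyperplanes. Each point of $W^\star$ is determined by its support, which has size at most $d$. Hence
$$\ln|\hat\Xi|\le L:=d\ln(nm^2+d),\qquad \ln|W^\star|\le dL .$$

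A *barycentric spanner* of a finite set of vectors is a subset that is a basis of their span, and in which every vector of the set has coordinates in $[-1,1]$. A basis of maximum volume is one [2].

## 3 Online persuasion with a reactive adversary

Each iteration $t\in[T]$ proceeds as follows.

1. The sender announces a scheme $w^t$ with at most $s$ signals. She may randomize this choice.
2. The adversary, knowing $w^t$ and the past, selects a type $k^t$.
3. A state $\theta^t$ and a posterior $\xi^t$ are drawn according to $\mu$ and $w^t$. The receiver plays $a^t=b^{k^t}_{\xi^t}$.
4. The sender observes $(\theta^t,\xi^t,a^t)$. Under *full information* she also observes $k^t$, while under *partial information* she does not.

We use the cumulative regret on the realized sequence of types, with no limit on the signals of the benchmark:
$$R^T:=\mathbb E\Big[\max_{w\in W}\sum_{t=1}^T g_{k^t}(w)-\sum_{t=1}^T g_{k^t}(w^t)\Big].$$
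For given $n,d,m,s,T$, the *minimax regret* is the supremum over instances of the best guarantee that an algorithm can achieve against all adversaries.

**Theorem 1.** *Fix $n,d\ge2$, $m\ge d+6n$, and $s\ge1$, and let $T\to\infty$.*

- *Under partial information, the minimax regret is $\Theta(T)$ if $s\le n+d-2$, $\Theta(T^{2/3})$ if $n+d-1\le s\le 2n+d-3$, and $\Theta(\sqrt T)$ if $s\ge 2n+d-2$.*
- *Under full information, it is $\Theta(T)$ if $s\le n+d-2$, and $\Theta(\sqrt T)$ otherwise.*

Theorem 1 follows from Theorems 2–6 below, after padding the hard instances with dominated actions.

All our algorithms are deterministic functions of the feedback. An ordinary adaptive adversary, who sees only the past, can compute the next scheme of any such algorithm. Thus Theorem 1 also gives the rates against that adversary for senders who do not randomize over schemes.

## 4 Hardness of learning with few signals

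Both lower bounds use an instance in which the sender can select among prescribed payoff vectors, at the price of one signal each. Bayes plausibility takes up $d-1$ further signals. Let $c:=\frac{3}{4d}$.

**Lemma 1.** *Let $y^1,\dots,y^M\in(0,1]^n$ each have at most two distinct entries. There is an instance with uniform prior and at most $d+3M-1$ actions, together with disjoint sets of posteriors $S_1,\dots,S_M,C_2,\dots,C_d$, called paying regions, with the following properties. For a scheme $w$, let $w(j)$ be its mass on $S_j$, and let $G$ be its mass outside the paying regions.*

*(a) On $S_j$, two types play the same action if and only if their entries in $y^j$ agree. Outside the sets $S_j$, all types play the same action. Moreover,*
$$g(w)=\tfrac{1-G}{2}\mathbf 1+\sum_j w(j)\big(y^j-\tfrac12\mathbf 1\big).$$

*(b) Every scheme has $G+\sum_j w(j)\ge c$. If it gives no mass to some $C_\theta$, then $G\ge c$.*

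*(c) For each distribution $q$ on $[M]$, some scheme has $G=0$ and $w(j)=\lambda q_j$ for all $j$, where $\lambda\ge1/d$.*

If there is one set $S_j$ favoring each type, the adversary can select a type whose set is left out.

**Theorem 2.** *There is an instance with at most $d+3n$ actions on which, even with full information, every algorithm has worst-case regret at least $\frac{3T}{8nd}$ if $s\le n+d-2$, and $\Omega(\sqrt T)$ for every $s$.*

For the second bound, we place the payoff vectors at the center and the vertices of a cross-polytope of dimension $n-1$. The vertices reveal information about the type, but are slightly worse on average than the center.

A sender who is one signal short must omit a paying region. If she omits the center, she pays a small cost and the adversary reveals nothing. If she omits a vertex, she can explore along its axis only by leaning toward the opposite vertex. The adversary sees this and punishes it, while hiding a small drift along the same axis.

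**Theorem 3.** *Let $s\le 2n+d-3$ and $T\ge\max\{512n^3,2^{24}\}$. There is an instance with at most $d+6n$ actions, depending on $T$, on which every algorithm with partial information has worst-case regret at least $T^{2/3}/(2000\,n^2d)$.*

The adversaries in both theorems are memoryless: the law of $k^t$ depends only on $w^t$.

## 5 Full information feedback setting

The first tool reduces the number of signals without losing against any type.

**Lemma 2** (cf. [9, 14]). *Let $w$ be finitely supported nonnegative weights on posteriors. There are nonnegative weights $w'$ on at most $n+d-1$ points of $\mathrm{supp}(w)$ such that $\sum_\xi w'_\xi\xi=\sum_\xi w_\xi\xi$ and $g(w')=g(w)+\alpha\mathbf 1$ for some $\alpha\ge0$.*

We call $w'$ a *compression* of $w$.

The second tool reduces learning to a one-shot design problem. Let $(E,Q,\Lambda)$ be either $(\hat\Xi,\hat W,L)$ or $(W^\star,\Delta_{W^\star},dL)$. In both cases $Q\subseteq\Delta_E$ is a polytope containing a point of full support, and $\ln|E|\le\Lambda$. Write $g(p)=\sum_{e}p_eg(e)$ for $p\in Q$.

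**Definition 1.** *Let $\varepsilon\ge0$ and $K\ge1$. An $(\varepsilon,K)$-implementation assigns to each full-support $p\in Q$ a scheme $w(p)$, numbers $(V_e)_{e\in E}$, and statistics $(Y_e)_{e\in E}$ computable from the feedback. It must satisfy, for every type $k$ facing $w(p)$:*

*(i) $g_k(w(p))\ge g_k(p)-\varepsilon$;*

*(ii) $\mathbb E[Y_e]=g_k(e)$ and $\mathbb E[Y_e^2]\le V_e$ for all $e\in E$;*

*(iii) $\sum_e p_eV_e\le K$.*

Let $H$ denote Shannon entropy, and let $\psi(x):=x+\sqrt{1+x^2}$.

> **Algorithm 1.** Set $\eta=\sqrt{\Lambda/(KT)}$ and $z=0\in\mathbb R^E$. At each iteration:
> 1. Compute $p=\arg\max_{p'\in Q}\ \langle p',z\rangle+H(p')$ and announce $w(p)$.
> 2. For each $e\in E$, let $X_e=(1+\eta^2V_e)\,\psi(\eta Y_e)$ if $\eta^2V_e\le1$, and $X_e=2$ otherwise.
> 3. Add $\ln X_e$ to $z_e$.

**Lemma 3.** *Given an $(\varepsilon,K)$-implementation, Algorithm 1 guarantees $R^T\le\varepsilon T+5\sqrt{K\Lambda T}$.*

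With full information, take $E=\hat\Xi$, let $w(p)$ be a compression of $p$, and set $Y_e=g_{k^t}(e)$ and $V_e=1$. This is a $(0,1)$-implementation, which proves the following.

**Theorem 4.** *With full information and $s\ge n+d-1$, every instance admits an algorithm with $R^T\le5\sqrt{LT}$.*

## 6 Partial information feedback setting

Compression preserves payoffs, but it may discard the posteriors at which different types act differently. With $n-1$ spare signals, we can protect enough of them.

**Theorem 5.** *With partial information and $s\ge2n+d-2$, every instance admits an algorithm with $R^T\le5\sqrt{n(n^2+d)LT}$.*

The schemes used in Theorem 5 lie in $\hat W$, so they are mixtures of schemes with at most $d$ signals. If the adversary could not see the current announcement, the sender could draw one of these and keep the same guarantee. The extra signals are therefore entirely due to the announcement being visible.

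With $n+d-1$ signals there is nothing to spare, so we move the target payoff vector instead. Suppose that a scheme is uninformative in some direction. Then its payoff vector lies close to a hyperplane spanned by $0/1$ vectors, and the number of such hyperplanes depends only on $n$. Once the target is moved away from them, *every* scheme with few signals that attains it must explore.

**Theorem 6.** *With partial information and $s\ge n+d-1$, every instance admits an algorithm with $R^T\le2^{O(n^2)}(d^2L)^{1/3}\,T^{2/3}$.*

One more signal removes the exponential factor, at the price of a worse exponent.

**Theorem 7.** *With partial information and $s\ge n+d$, every instance admits an algorithm with $R^T\le51\,d(n+d)(dL)^{1/5}\,T^{4/5}$.*

## 7 Discussion and future works

When types react to the announced scheme, each type beyond the first costs one signal for learning to be possible. Under partial information, it costs a second signal for learning to be as fast as with an unlimited budget.

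Two questions remain open. The first is whether the $T^{2/3}$ rate can be attained throughout the middle regime with a factor polynomial in $n$. The second is whether the thresholds decrease when the number of actions is a small constant, since our hard instances use $\Theta(n+d)$ actions. We have not addressed running time, for which the hardness result of [7] is an obstacle even without a budget of signals.

## A Proofs omitted from Section 4

### A.1 Proof of Lemma 1

**Construction.** Let $\Theta=[d]$ and $\tau=1-\frac1{4d}$. Choose $\tau=\tau_1<\dots<\tau_{2M}=1$, and define
$$S_j=\{\xi:\tau_{2j-1}\le\xi_1\le\tau_{2j}\},\qquad C_\theta=\{\xi:\xi_\theta\ge\tau\}\quad(\theta\ge2).$$
These sets are disjoint because $\tau>1/2$. For $i\in[2M-1]$, let $\ell_i(\xi)=\sum_{h\le i}(\xi_1-\tau_h)$.

We specify the receiver's expected utilities as affine functions of $\xi$. Any such function arises from state-dependent utilities, and a common rescaling brings these into $[0,1]$. The actions are as follows.

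- One action gives $0$ to both players.
- For each $\theta\ge2$, one action gives $\xi_\theta-\tau$ to every type and $1/2$ to the sender.
- For each even $i$, one action gives $\ell_i$ to every type and $0$ to the sender.
- For each $j\in[M]$ and each distinct entry $v$ of $y^j$, one action gives $v$ to the sender. It gives $\ell_{2j-1}$ to the types with $y^j_k=v$, and $\ell_{2j-1}-1$ to the others.

There are at most $1+(d-1)+(M-1)+2M$ actions.

**Property (a).** The function $\ell_i$ is maximal among $0,\ell_1,\dots,\ell_{2M-1}$ exactly when $\tau_i\le\xi_1\le\tau_{i+1}$. Every tie between best responses involves one action of positive value to the sender and one of value zero, and it is resolved in favor of the former. Hence $g=y^j$ on $S_j$, $g=\frac12\mathbf 1$ on $C_\theta$, and $g=0$ elsewhere. The actions played are as claimed.

**Property (b).** Fix $\theta$. We have $\sum_\xi w_\xi\xi_\theta=1/d$. The posteriors with $\xi_{\theta'}\ge\tau$ for some $\theta'\ne\theta$ contribute at most $\frac1{4d}$ to this sum. So the remaining posteriors have mass at least $c$. Each of them lies outside the paying regions, or in some $S_j$ if $\theta=1$, or in $C_\theta$ if $\theta\ge2$.

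**Property (c).** Pick $\zeta^j\in S_j$ and give it weight $\lambda q_j$, where $\lambda=1/(d\sum_jq_j\zeta^j_1)$. Then $1/d\le\lambda\le1$. These posteriors use all the mass of state $1$, and at most $\frac1{4d}$ of the mass of each other state. Reveal the remaining mass fully, which induces posteriors in the sets $C_\theta$. ∎

### A.2 Proof of Theorem 2

Apply Lemma 1 with $M=n$ and $y^j=\frac12\mathbf 1+\frac12(e_j-\frac1n\mathbf 1)$. By (c) with uniform $q$, some scheme earns $1/2$ against every type. By (a), the average of $g_k(w)$ over $k$ is $(1-G)/2$.

There are $n+d-1$ paying regions, so a scheme with at most $n+d-2$ signals misses one.

- If it misses some $C_\theta$, then $G\ge c$, and some type has $g_k(w)\le\frac12-\frac c2$.
- If it misses $S_j$, then $g_j(w)=\frac12-\frac G2-\frac1{2n}\sum_iw(i)\le\frac12-\frac c{2n}$.

By selecting such a type at each iteration, the adversary forces $R^T\ge\frac{cT}{2n}$.

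For arbitrary $s$, draw the types independently and uniformly, and let $N_1$ count the occurrences of type $1$. The sender earns at most $T/2$ in expectation. By (c), with $q$ either uniform or concentrated on $1$, the benchmark is at least $\frac T2+\frac1{2d}(N_1-\frac Tn)_+$. The central limit theorem gives $\mathbb E(N_1-\frac Tn)_+=\Omega(\sqrt T)$. ∎

### A.3 Proof of Theorem 3

**Instance.** Let $\Delta=T^{-1/3}\le\frac1{8n}$ and $\kappa=\frac{\Delta}{64n}$. Apply Lemma 1 to the $2n-1$ vectors
$$y^0=\tfrac12\mathbf 1,\qquad y^{i,\pm}=\big(\tfrac12-\kappa\big)\mathbf 1\pm\tfrac14\big(e_i-\tfrac1n\mathbf 1\big)\quad(i\in[n-1]).$$
For a scheme $w$, let $x_i=w(i,+)-w(i,-)$ and $I=\sum_i\big(w(i,+)+w(i,-)\big)$. If the type has law $\frac1n\mathbf 1+\beta(e_i-e_n)$, then by (a) the sender's expected payoff is
$$\tfrac12-\tfrac G2-\kappa I+\tfrac14\beta x_i.\tag{1}$$

**Adversaries.** There are $2n+d-2>s$ paying regions, so each announced scheme misses one. We define an adversary for each sign $\sigma\in\{+1,-1\}$.

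Call a scheme *wasteful* if it misses $S_0$ or some $C_\theta$. In this case the adversary draws a uniform type, that is, $\beta=0$. By (b) we have $G+I\ge c$, so (1) is at most $\frac12-c\kappa$.

Otherwise, let $i$ be the least index such that the scheme misses $S_{i,+}$ or $S_{i,-}$. The mass of $S_{i,+}\cup S_{i,-}$ is then exactly $|x_i|$. The adversary uses this $i$ and
$$\beta=-\tfrac1{4n}\,\mathrm{sgn}(x_i)+\sigma\Delta,\qquad\text{with }\mathrm{sgn}(0):=1 .$$
Then $|\beta|\le\frac3{8n}$, and (1) is at most $\frac12-\frac{|x_i|}{32n}$.

Fix an algorithm, and let $R$ be the larger of its regrets against the two adversaries. Suppose, by contradiction, that $R<T^{2/3}/(2000n^2d)$. Let $U$ be the number of wasteful iterations, and let $X$ be the sum of $|x_i|$ over the other iterations. By (c) with $q$ concentrated on $S_0$, the benchmark is at least $T/2$. Therefore, for both signs,
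$$\mathbb E_\sigma U\le\frac R{c\kappa}\le\frac T{16},\qquad \mathbb E_\sigma X\le32nR.\tag{2}$$

**Indistinguishability.** Let $\mathbb P_\sigma$ be the law of everything the sender sees, including her own randomness. Given the announced scheme, the state and the posterior have the same law under both signs.

The law of the action differs only when the scheme is not wasteful and $\xi^t\in S_{i,+}\cup S_{i,-}$. Indeed, on $S_{j,\pm}$ the action reveals only whether $k^t=j$, and for $j\neq i$ this has probability $1/n$ under both signs.

On $S_{i,\pm}$, the sender observes a Bernoulli variable. Its two possible means differ by $2\Delta$ and lie in $[\frac5{8n},\frac{11}{16}]$. The inequality $\mathrm{KL}(p\|q)\le\frac{(p-q)^2}{q(1-q)}$ bounds their divergence by $21n\Delta^2$. By the chain rule and (2),
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le21n\Delta^2\,\mathbb E_+X\le672\,n^2\Delta^2R\le\tfrac12 .$$
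By Pinsker's inequality, the total variation distance is at most $1/2$.

**Benchmark.** Let $Z=\sum_t(\frac1n-\mathbb I\{k^t=n\})$. Apply (c) with $q$ uniform on the sets $S_{i,+}$ or on the sets $S_{i,-}$. The benchmark is at least $\frac T2+\frac1d(\frac{|Z|}{4n}-\kappa T)_+$. The sender earns at most $T/2$ in expectation, so
$$R\ge\frac1d\Big(\frac{\mathbb E_\sigma|Z|}{4n}-\kappa T\Big).\tag{3}$$

The $t$-th term of $Z$ has conditional mean $\beta^t$ and conditional variance at most $1$. Hence $\mathbb E_\sigma|Z-\sum_t\beta^t|\le\sqrt T$. Moreover,
$$\sum_t\beta^t=A+\sigma\Delta(T-U),$$
where $A$ is the sum of $-\frac1{4n}\mathrm{sgn}(x_i)$ over the iterations that are not wasteful.

The quantity $A$ is a function of the announced schemes, the same for both signs. Thus $\mathbb P_+(A\ge0)+\mathbb P_-(A\le0)\ge\frac12$, and some $\sigma$ has $\mathbb P_\sigma(\sigma A\ge0)\ge\frac14$. On this event, $|A+\sigma\Delta T|\ge\Delta T$. Using (2) and $T\ge2^{24}$,
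$$\mathbb E_\sigma|Z|\ge\frac{\Delta T}4-\frac{\Delta T}{16}-\sqrt T\ge\frac{T^{2/3}}8 .$$
Now (3) gives $R\ge T^{2/3}/(64nd)$, a contradiction. ∎

## B Proofs omitted from Section 5

### B.1 Proof of Lemma 2

Maximize $g_n(w')$ over the nonnegative weights $w'$ on $\mathrm{supp}(w)$ that satisfy $\sum_\xi w'_\xi\xi=\sum_\xi w_\xi\xi$ and $f(w')=f(w)$. The feasible set contains $w$. It is bounded, because the first constraints fix the total mass. There are $d+n-1$ equalities, so an optimal vertex has at most that many positive coordinates. Take $\alpha=g_n(w')-g_n(w)$. ∎

### B.2 Proof of Lemma 3

If $\eta>1/2$, the claimed bound exceeds $T$. So assume $\eta\le1/2$. Because of the entropy term, every point $p^t$ computed by the algorithm has full support.

**One iteration.** Condition on everything up to and including the choice of $k^t$, and let $r_e=g_{k^t}(e)$. We claim that
$$\mathbb E[1/X_e]\le e^{-\eta r_e},\qquad\mathbb E[X_e]\le1+\eta r_e+3\eta^2V_e.\tag{4}$$
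Write $v=\eta^2V_e$. If $v>1$, then $X_e=2$ and both inequalities are immediate. Otherwise, use $1/\psi(x)=\psi(-x)$ and $\psi(x)\le1+x+x^2/2$ to obtain
$$\mathbb E[1/X_e]\le\frac{1-\eta r_e+v/2}{1+v},\qquad \mathbb E[X_e]\le(1+v)(1+\eta r_e+v/2).$$
The first bound is at most $e^{-\eta r_e}$, since $e^{-\eta r_e}\ge\max\{1-\eta r_e,\frac12\}$. The second is at most $1+\eta r_e+3v$. This proves (4).

**Potential.** Let $\Phi(z)=\max_{p\in Q}\langle p,z\rangle+H(p)$, and let $p$ be the maximizer. First-order optimality gives
$$\langle p',z\rangle+H(p')\le\Phi(z)-\mathrm{KL}(p'\|p)\qquad\text{for all }p'\in Q.$$
Combining this with the Gibbs variational inequality,
$$\Phi(z+\ln X)-\Phi(z)\le\ln\sum_ep_eX_e\le\sum_ep_eX_e-1 .$$
Let $z$ now denote the final vector. By $\Phi(0)\le\Lambda$, (4), and (iii),
$$\mathbb E\,\Phi(z)\le\Lambda+\eta\,\mathbb E\sum_tg_{k^t}(p^t)+3\eta^2KT .$$

**Benchmark.** Let $\Gamma_e=\sum_tg_{k^t}(e)$. Iterating the first inequality in (4) gives $\mathbb E\exp(\eta\Gamma_e-z_e)\le1$ for each $e$. By Jensen's inequality, $\mathbb E\max_e(\eta\Gamma_e-z_e)\le\Lambda$.

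By the Fact in Section 2, the benchmark equals $\max_{p\in Q}\langle p,\Gamma\rangle$. Since $H\ge0$,
$$\eta\max_{p\in Q}\langle p,\Gamma\rangle\le\Phi(z)+\max_e(\eta\Gamma_e-z_e).$$
Taking expectations and using (i), we get $R^T\le\varepsilon T+2\Lambda/\eta+3\eta KT=\varepsilon T+5\sqrt{K\Lambda T}$. ∎

## C Proofs omitted from Section 6

Theorems 5 and 7 use the following estimator.

**Lemma 4.** *Let $w$ be the announced scheme, and let $e$ be a posterior or a scheme. Suppose that $f(e)=\sum_{\zeta\in B}\lambda_\zeta f(\zeta)$ for some $B\subseteq\mathrm{supp}(w)$. Then there is a statistic, computable under partial information, that has mean $g_k(e)$ and second moment at most $1+\sum_{\zeta\in B}\lambda_\zeta^2/w_\zeta$ for every type $k$.*

*Proof.* The sender can compute $g_k(\xi^t)=\sum_\theta\xi^t_\theta u^{\mathsf s}_\theta(a^t)$. Let
$$Y=g_n(e)+\sum_{\zeta\in B}\frac{\lambda_\zeta}{w_\zeta}\,\mathbb I\{\xi^t=\zeta\}\,\big(g_k(\xi^t)-g_n(\xi^t)\big).$$
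Its mean is $g_k(e)\in[0,1]$. The events in the sum are disjoint, so its variance is at most $\sum_\zeta\lambda_\zeta^2/w_\zeta$. ∎

### C.1 Proof of Theorem 5

Take $E=\hat\Xi$, and let $p\in\hat W$ have full support. We construct a $(0,n(n^2+d))$-implementation with at most $2n+d-2$ signals. The theorem then follows from Lemma 3.

**Matching second moments.** Let $q$ be a vertex of the polytope of nonnegative weights on $\hat\Xi$ that satisfy
$$\sum_\xi q_\xi\xi=\mu,\qquad g(q)=g(p),\qquad\sum_\xi q_\xi f(\xi)f(\xi)^\top=\sum_\xi p_\xi f(\xi)f(\xi)^\top .$$
Counting equalities, $|\mathrm{supp}(q)|\le d+n(n+1)/2$. The two matrices have the same range, so $f(\mathrm{supp}(q))$ and $f(\hat\Xi)$ have the same span.

**Protected posteriors.** Choose $B\subseteq\mathrm{supp}(q)$ such that the vectors $\sqrt{q_\zeta}f(\zeta)$, $\zeta\in B$, form a barycentric spanner of $\{\sqrt{q_\xi}f(\xi):\xi\in\mathrm{supp}(q)\}$. Then $|B|\le n-1$.

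Let $w(p)$ consist of the restriction of $q$ to $B$, plus a compression of the rest of $q$. This is a scheme with at most $(n-1)+(n+d-1)$ signals, and $g(w(p))\ge g(p)$.

**Variance.** For $\xi\in\hat\Xi$, write $f(\xi)=\sum_{\zeta\in B}\lambda_\zeta(\xi)f(\zeta)$. Lemma 4 provides estimators with $V_\xi=1+\sum_{\zeta\in B}\lambda_\zeta(\xi)^2/q_\zeta$.

The function $V_\xi-1$ is a quadratic form in $f(\xi)$, so it has the same average under $p$ and $q$. The spanner property gives $q_\xi\lambda_\zeta(\xi)^2/q_\zeta\le1$. Hence
$$\sum_\xi p_\xi V_\xi=\sum_\xi q_\xi V_\xi\le1+(n-1)\Big(d+\frac{n(n+1)}2\Big)\le n(n^2+d).\qquad∎$$

### C.2 Proof of Theorem 6

Let $P=g(\hat W)\subseteq[0,1]^n$. Let $D$ be the set of all columns of inverses of invertible $n\times n$ matrices with $0/1$ entries. Then $|D|\le J:=n2^{n^2}$. By Cramer's rule, $\|\varphi\|_1\le n!$ for every $\varphi\in D$. Define
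$$\omega(\varphi):=\max_{y\in P}|\langle\varphi,y\rangle|\le n!.$$
For $\gamma\in(0,1]$, call $x'\in P$ *$\gamma$-generic* if $|\langle\varphi,x'\rangle|\ge\gamma\,\omega(\varphi)/(6J^2)$ for every $\varphi\in D$.

**Lemma 5.** *For each $x\in P$, there is a $\gamma$-generic $x'\in P$ with $x'\ge x-\gamma\mathbf 1$.*

*Proof.* For $\varphi\in D$, let $x^\varphi$ maximize $|\langle\varphi,y-x\rangle|$ over $y\in P$, and let $\rho_\varphi$ be the maximum. Set
$$x'=x+\sum_{\varphi\in D}u_\varphi(x^\varphi-x),$$
where the $u_\varphi$ are independent and uniform on $[0,\gamma/J]$. Then $x'\in P$ and $x'\ge x-\gamma\mathbf 1$.

If $\rho_\varphi\le\omega(\varphi)/3$, every $y\in P$ satisfies $|\langle\varphi,y\rangle|\ge\omega(\varphi)-2\rho_\varphi\ge\omega(\varphi)/3$. So the condition for $\varphi$ holds.

Otherwise, condition on all the variables except $u_\varphi$. Then $\langle\varphi,x'\rangle$ is uniform on an interval of length greater than $\gamma\omega(\varphi)/(3J)$. So the condition for $\varphi$ fails with probability less than $1/J$. A union bound completes the proof. ∎

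**Lemma 6.** *Let $x'$ be $\gamma$-generic. Let $w$ be any scheme with at most $n+d-1$ signals such that $g(w)=x'+\alpha\mathbf 1$ for some $\alpha$. For each $y\in P$, there is a statistic, computable under partial information, that has mean $y_k$ and second moment at most $c_nd/\gamma$ for every type $k$. Here $c_n:=7n^2(n!)^2J^2$.*

*Proof.* For $\xi\in\mathrm{supp}(w)$ and an action $a$, let $h(\xi,a)\in\{0,1\}^n$ indicate the types that play $a$ at $\xi$. Note that $g(\xi)$ is a linear combination of the vectors $h(\xi,a)$.

**A greedy basis.** List first $\mathbf 1$, then all the vectors $h(\xi,a)$ in order of non-increasing $w_\xi$, and finally the unit vectors. Keep each vector that is not in the span of its predecessors. This gives a basis
$$h_1=\mathbf 1,\qquad h_i=h(\xi_i,a_i)\ \ (2\le i\le\ell),\qquad h_{\ell+1},\dots,h_n .$$
Its dual basis $\varphi_1,\dots,\varphi_n$ lies in $D$. For $i\ge2$ we have $\langle\varphi_i,\mathbf 1\rangle=0$, and therefore
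$$\langle\varphi_i,x'\rangle=\sum_\xi w_\xi\langle\varphi_i,g(\xi)\rangle.\tag{5}$$

If $i>\ell$, every term of (5) vanishes. Genericity then forces $\omega(\varphi_i)=0$.

If $2\le i\le\ell$, every term with $w_\xi>w_{\xi_i}$ vanishes, because $g(\xi)$ then lies in the span of $h_1,\dots,h_{i-1}$. There are at most $n+d-1\le nd$ other terms. Thus
$$\frac{\gamma\,\omega(\varphi_i)}{6J^2}\le|\langle\varphi_i,x'\rangle|\le nd\cdot n!\cdot w_{\xi_i}.\tag{6}$$

**The estimator.** Since $\omega(\varphi_i)=0$ for $i>\ell$, we have $y=\sum_{i\le\ell}\langle\varphi_i,y\rangle h_i$. Define
$$Y=\langle\varphi_1,y\rangle+\sum_{i=2}^\ell\frac{\langle\varphi_i,y\rangle}{w_{\xi_i}}\,\mathbb I\{(\xi^t,a^t)=(\xi_i,a_i)\}.$$
Against type $k$, the $i$-th event has probability $w_{\xi_i}(h_i)_k$. Hence $\mathbb E[Y]=y_k$. The events are disjoint, so (6) gives
$$\mathrm{Var}(Y)\le\sum_{i=2}^\ell\frac{\omega(\varphi_i)^2}{w_{\xi_i}}\le\frac{6n^2(n!)^2J^2d}{\gamma}.$$
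Adding $y_k^2\le1$ proves the lemma. ∎

To prove the theorem, take $E=W^\star$. Given $p$, apply Lemma 5 to $x=g(p)$. Choose a scheme in $\hat W$ with payoff vector $x'$, and let $w(p)$ be a compression of it. By Lemma 6, this is a $(\gamma,c_nd/\gamma)$-implementation with at most $n+d-1$ signals. Lemma 3 gives
$$R^T\le\gamma T+5\sqrt{c_nd^2LT/\gamma}.$$
With $\gamma=(c_nd^2L/T)^{1/3}$, this equals $6(c_nd^2L)^{1/3}T^{2/3}$. If this $\gamma$ exceeds $1$, the same bound holds trivially. Finally, $c_n=2^{O(n^2)}$. ∎

### C.3 Proof of Theorem 7

The idea is to remove approximate linear dependencies among the posteriors, and to use the freed signals for exploration. The extra signal restores Bayes plausibility.

Let $r=n+d-1$, $\delta=(dL/T)^{1/5}$, and $\beta=8rd\delta$. We may assume $\beta\le1$, since otherwise the claimed bound exceeds $T$.

**Normalization.** For $\xi\in\hat\Xi$, let
$$\pi_\xi=\min_{\theta:\,\xi_\theta>0}\frac{\mu_\theta}{\xi_\theta}\le1,\qquad v(\xi)=\pi_\xi\big((\xi_\theta/\mu_\theta)_{\theta\in\Theta},\,f(\xi)\big)\in[-1,1]^r .$$
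For $z\in\mathbb R^{\hat\Xi}$, write $Az=\sum_\xi z_\xi v(\xi)$, and let $\pi z$ denote the weights $\pi_\xi z_\xi$. The first $d$ entries of each $v(\xi)$ are nonnegative, and one of them equals $1$. Hence
$$\|z\|_1\le d\,\|Az\|_\infty\qquad\text{for all }z\ge0.\tag{7}$$
If $\pi z$ is a scheme, the first $d$ entries of $Az$ equal $1$, and $\|Az\|_\infty=1$.

**Removing approximate dependencies.** Take $E=W^\star$. View $p$ as a scheme in $\hat W$, and write a compression of it as $\pi z^0$. Start from $z=z^0$.

Suppose that some $\nu\ne0$ supported on $\mathrm{supp}(z)$ has $\|A\nu\|_\infty\le\delta\|\nu\|_1$. Choose its sign so that $g_n(\pi\nu)\ge0$. By (7) and $d\delta<1$, it has a negative entry. Scale it so that $z+\nu$ is nonnegative and has smaller support, and replace $z$ by $z+\nu$. Repeat as long as such a $\nu$ exists. There are at most $r$ steps.

As long as $\|Az\|_\infty\le2$, inequality (7) gives
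$$\|\nu\|_1\le\|z\|_1+\|z+\nu\|_1\le4d+d\delta\|\nu\|_1 .$$
So $\|\nu\|_1\le8d$, and the step changes $Az$ by at most $8d\delta$. By induction, $\|Az-Az^0\|_\infty\le\beta\le1$ throughout. Since $g_n(\pi z)$ never decreases, the final $z$ satisfies $g(\pi z)\ge g(p)-\beta\mathbf 1$.

**Completing the basis.** Let $S$ be the final support. Every $\nu$ supported on $S$ has $\|A\nu\|_\infty\ge\delta\|\nu\|_1$. In particular, the vectors $v(\zeta)$, $\zeta\in S$, are linearly independent.

Choose $S'\subseteq\hat\Xi$ giving a barycentric spanner of the image of $v(\hat\Xi)$ in $\mathbb R^r/\mathrm{span}\,v(S)$. Let $B=S\cup S'$, so that $|B|\le r$. Each $v(\xi)$ is a combination of the vectors $v(\zeta)$, $\zeta\in B$. Its coefficients have $\ell_1$ norm at most $r$ on $S'$, and hence at most $(1+r)/\delta$ on $S$. The total is at most $3r/\delta$.

By (7), each $e\in W^\star$ equals $\pi z^e$ with $\|z^e\|_1\le d$. Therefore
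$$f(e)=\sum_{\zeta\in B}\nu_\zeta\pi_\zeta f(\zeta)\quad\text{for some }\nu\text{ with }\|\nu\|_1\le3rd/\delta.\tag{8}$$

**The scheme.** Give each $\zeta\in B$ the weight $w_\zeta=\pi_\zeta(z_\zeta+\delta)/(1+2\beta)$. Since $\beta+r\delta\le2\beta$, we have $\sum_\zeta w_\zeta\zeta\le\mu$ coordinatewise. The difference is a nonnegative multiple of a single posterior, which we add to obtain $w(p)$.

This scheme has at most $r+1=n+d$ signals, and
$$g(w(p))\ge\frac{g(\pi z)}{1+2\beta}\ge g(p)-3\beta\mathbf 1 .$$
Moreover, $w_\zeta\ge\pi_\zeta\delta/3$ on $B$. So Lemma 4 and (8) give estimators with second moment at most $1+3\|\nu\|_1^2/\delta\le28r^2d^2/\delta^3$. By Lemma 3 and $dL=\delta^5T$,
$$R^T\le24\,rd\delta T+5\sqrt{28r^2d^2\cdot dLT/\delta^3}\le51\,rd\,\delta T.\qquad∎$$
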